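# How small a p-value can borrowing buy? Sharp rates for liabilities thresholds on a fair coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In testing by betting with borrowing, the null is rejected at level $\alpha$ once the gross wealth reaches a threshold determined by $\alpha$ and the liabilities. Wang, Koolen and Ramdas computed the type 1 error of such rules. We ask how much evidence they can deliver when one betting account is read at all levels, so that it reports a p-value $\mathsf q$. We answer this up to absolute constants for $n$ tosses of a fair coin, with $n$ known and loans never repaid. The benchmark is the one-sided binomial p-value $\mathsf p$. First, a quadratic threshold and a strategy that borrows only when bankrupt give $\mathsf q\le C\,\mathsf p\log(e/\mathsf p)$ on every outcome. This is the order of the Vovk–Sellke bound, which no p-to-e calibrator attains. Second, no threshold based on the liabilities, even on their entire history, gives $o(\mathsf p\log(e/\mathsf p))$ uniformly in $n$. Third, a bettor who does not borrow, whose loans are fixed in advance, or who uses the leverage penalty loses a further worst-case factor of order $\log n$. All three results follow from a characterization of the monotone functions of $\mathsf p$ that can be achieved as evidence.

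## 1 Introduction

A gambler with a line of credit can come back from ruin, but the winnings are then less impressive. Wang, Koolen and Ramdas (2024), henceforth WKR, made this precise for *testing by betting* (Shafer, 2021). They gave two ways of raising Ville's rejection threshold $1/\alpha$ when the bettor borrows. One uses a curve in the total debt, and charges even for credit that goes unused. The other divides out past leverage, and returns the wealth of a bettor who never borrowed.

It is therefore natural to ask whether borrowing ever produces more evidence. At one fixed level it does not, because the proof of the curve bound exhibits a nonnegative supermartingale that rejects whenever the borrower does. That supermartingale, however, depends on $\alpha$, while the borrower's account does not.

In this paper we show that this difference matters for the binomial test of a fair coin. When a single account has to serve all levels, the curve rule beats every nonnegative supermartingale by an unbounded factor. We also prove a matching lower bound, which shows how far thresholds based on liabilities can be improved.

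## 2 Reading one account at all levels

### 2.1 Background: Betting with borrowing

Statistician starts with $W_0=1$. In round $t$, Statistician borrows a predictable amount $\beta_t\ge0$ and places a bet with Casino. Its per-unit payoff $B_t\ge0$ is adapted and satisfies $\mathbb E(B_t\mid\mathcal F_{t-1})\le1$ under the null. The gross wealth and the liabilities are
$$W_t=(W_{t-1}+\beta_t)B_t,\qquad L_t=\beta_1+\dots+\beta_t .$$
As in WKR's curve bound, there are no repayments. Their Theorem 3.1 states that if $g:[0,\infty)\to[1,\infty)$ and $g(\ell)-\ell$ is increasing, then
$$\mathbb P(\exists t,\ W_t\ge g(L_t))\le 1-\frac{g(0)-1}{g(0)}e^{-\int_0^\infty d\ell/g(\ell)}\le\frac1{g(0)}+\int_0^\infty\frac{d\ell}{g(\ell)} .\tag{1}$$
Our lower bounds cover a larger class of thresholds.

**Definition 2.1 (Liabilities rule).** A *liabilities rule* is a family of thresholds $g(\alpha;\ell_1,\dots,\ell_t)\in(0,\infty]$, $t\ge1$, non-increasing in $\alpha\in(0,1)$, such that in every game of the above form
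$$\mathbb P(\exists t\ge1,\ W_t\ge g(\alpha;L_1,\dots,L_t))\le\alpha .$$
After $n$ rounds the rule reports
$$\mathsf q=\inf\{\alpha:\ W_t\ge g(\alpha;L_1,\dots,L_t)\text{ for some }t\le n\},\qquad\inf\emptyset:=1 .$$

Thus $\mathbb P(\mathsf q\le\alpha)\le\alpha$. No regularity in the liabilities is assumed, and the threshold may depend on time. The class contains WKR's curves and the time-dependent boundaries of Koolen, Pérez-Ortiz and Lardy (2025), which correspond to loans fixed in advance.

It also contains Ville's rule, with threshold $1/\alpha$ at zero debt and $\infty$ otherwise. Without loans, this rule reports $\mathsf q=1/\max_{0\le t\le n}W_t$. WKR's leverage-penalized wealth is at most $B_1\cdots B_t$, so their second rule never reports a smaller p-value than Ville's rule does for the same bets without loans.

Several earlier results concern a bettor who does not borrow. A non-increasing $f$ turns every p-value into an e-value exactly when $\int_0^1f\le1$ (Vovk, 1993; Shafer et al., 2011, Theorem 3). Such an $f$ is called a *calibrator*. For $u\le1/e$, the envelope of the calibrators $\theta u^{\theta-1}$ is the *Vovk–Sellke bound* $1/(eu\log(1/u))$ (Vovk, 1993; Sellke et al., 2001). It is not integrable, so no positive multiple of it is a calibrator.

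Running maxima need not obey this constraint. Every exact p-value is the reciprocal maximum of a test martingale in an artificial filtration (Shafer et al., 2011, Theorem 2). In a prescribed filtration this can fail, as specially designed tests show (Novikov, 2016, Theorem 2; Ramdas et al., 2020). Finally, a fixed-sample test is matched exactly if one runs a *separate* martingale for each level (Koning and van Meer, 2025). Our question concerns a single account.

### 2.2 Our contribution: The value of credit in the fair-coin game

Let $\mathsf p$ be the one-sided binomial p-value after $n$ tosses. **Our goal** is to determine which guarantees of the form $1/\mathsf q\ge f(\mathsf p)$ are possible, optimizing over both the rule and the strategy.

Cut the outcomes into blocks on which the z-score varies by a factor of two, and compute the null expectation of $f(\mathsf p)$ on each block. Up to absolute constants, the answer is as follows.

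- Without loans, or with loans fixed in advance, the guarantee is possible exactly when the *sum* of these expectations is bounded. The running maximum is then no better than the terminal wealth.
- With loans that depend on the data, it is possible exactly when their *maximum* is bounded. One quadratic family of curves suffices for all $f$.

The Vovk–Sellke bound has bounded expectation on each block and total expectation of order $\log n$. A borrower therefore attains it up to a constant, and a non-borrower misses it by a factor of order $\log n$. Our constants are large and unoptimized; the results concern rates.

Section 3 gives the construction and Section 4 the lower bounds. Sections 5 and 6 examine other thresholds and other games.

### 2.3 Notations

In the fair-coin game, $X_1,\dots,X_n$ are independent uniform signs, $\{\mathcal F_t\}$ is their natural filtration, and $S_t=X_1+\dots+X_t$. For $s\in\mathcal S=\{-n,-n+2,\dots,n\}$, put
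$$u_s=\mathbb P(S_n\ge s),\qquad\mathbb Q_s=\mathbb P(\,\cdot\mid S_n\ge s),\qquad\mathsf p=u_{S_n}.$$
The blocks are $\mathcal S_0=\{s\in\mathcal S:s<2\sqrt n\}$ and
$$\mathcal S_b=\{s\in\mathcal S:2^b\sqrt n\le s<2^{b+1}\sqrt n\},\qquad b\ge1 .$$
A *target* is a non-decreasing function $F:\mathcal S\to[0,\infty)$. Its block masses are
$$m_b(F)=\sum_{s\in\mathcal S_b}F(s)\,\mathbb P(S_n=s).$$

**Definition 2.2.** A rule and a strategy *achieve* $F$ if $1/\mathsf q\ge F(S_n)$ on every outcome. For $\eta\in(0,1]$, they *$\eta$-achieve* $F$ if $\mathbb Q_s(1/\mathsf q\ge F(s))\ge\eta$ for every $s\in\mathcal S$.

The first property implies the second. Our construction has the first, and our lower bounds assume only the second. We use the following standard estimates.

**Fact 1.** For $0\le s\in\mathcal S$, we have $\frac14e^{-2s^2/n}\le u_s\le e^{-s^2/(2n)}$. For $b\ge0$ and $K=4^b$,
$$\min_{s\in\mathcal S_b}u_s\ge e^{-10K},\qquad\sum_{s\in\mathcal S_b}\frac{\mathbb P(S_n=s)}{u_s}\le11K .\tag{2}$$

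*Proof.* The upper bound on $u_s$ is Hoeffding's. For tosses with mean $s/n$, the event $\{S_n\ge s\}$ has probability at least $1/2$, because an integer binomial mean is a median (Kaas and Buhrman, 1980). Their relative entropy from fair tosses is at most $s^2/n$. Data processing gives $s^2/n\ge\frac12\log(1/u_s)-\log2$, which is the lower bound.

Since $u_s\ge1/2$ for $s<0$, the first part of (2) follows. For the second, bound the last term by 1 and every other term by $\log(u_s/u_{s+2})$, and telescope. ∎

## 3 A quadratic curve that reaches the Vovk–Sellke rate

Consider the curves
$$g_n(\alpha,\ell)=\frac{(\kappa_\alpha+1+\ell)^2}{\alpha\,\kappa_\alpha},\qquad\kappa_\alpha=\Big(\frac n{\log(e/\alpha)}\Big)^{1/4}.\tag{3}$$

**Theorem 3.1.** The thresholds $g_n(\alpha,L_t)$ form a liabilities rule. There is an absolute constant $C$ such that, for every $n$ and every target with $\max_bm_b(F)\le1$, some strategy achieves $F/C$ under this rule. The strategy places fair bets and borrows only when bankrupt.

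The proof is in Appendix A.1. Informally, Statistician always stakes everything on the walk ending high without setting a new low. Each new low causes bankruptcy, and after the $j$th one Statistician raises $1+L_t$ to $\sqrt{j+1}$.

A walk that ends at $s$ typically dips to a depth of order $n/s$. Its final value of $1+L_n$ is then of order $\sqrt{n/s}$, which is the order of $\kappa_\alpha$ at $\alpha\approx u_s$. At this scale of debt, (3) is within a constant of $(1+L_n)/\alpha$. Different blocks are thus served by different loans, and each level is lenient towards the loans that serve it.

**Corollary 3.2.** There is an absolute constant $C$ such that, for every $n$, some strategy under the rule (3) has $\mathsf q\le C\,\mathsf p\log(e/\mathsf p)$ on every outcome.

*Proof.* Let $F_*(s)=1/(u_s\log(e/u_s))$, which is a target. On $\mathcal S_b$ we have $\log(e/u_s)\ge4^b/2$. Hence $m_b(F_*)\le22$ by (2), and Theorem 3.1 applies to $F_*/22$. ∎

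## 4 Lower bounds for all liabilities rules

No other curve, and no use of the borrowing history, improves Theorem 3.1 by more than a constant.

**Theorem 4.1.** For each $\eta\in(0,1]$ there is a constant $C_\eta$ such that, for every $n$, any target $\eta$-achieved by a liabilities rule and a strategy satisfies
$$\max_bm_b(F)\le C_\eta .$$

The gain also requires the loans to respond to the data.

**Theorem 4.2.** For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property, for every $n$. If a liabilities rule and a strategy with deterministic loans (possibly all zero) $\eta$-achieve a target $F$, then
$$\sum_bm_b(F)=\mathbb EF(S_n)\le C_\eta .$$
Conversely, every target with $\mathbb EF(S_n)\le1$ is achieved without loans under Ville's rule.

We prove these theorems in Appendices A.2–A.4. Taking expectations does not suffice, because each level may rely on its own loans and reject at its own time. The main step shows that, within one block, both freedoms are worth only a constant factor.

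The first consequence is the size of the gap in Corollary 3.2.

**Corollary 4.3.** Let $c_n$ be the infimum of the constants $c$ for which some liabilities rule and some strategy with deterministic loans give $\mathsf q\le c\,\mathsf p\log(e/\mathsf p)$ on every outcome. Then $c_n\asymp\log n$ for $n\ge2$. The same holds for Ville's rule without loans and for the leverage-penalty rule.

*Proof.* By Theorem 4.2 and the remark on leverage in Section 2.1, it suffices to show that $\mathbb EF_*(S_n)\asymp\log n$. There are at most $1+\log_4n$ nonempty blocks, each of mass at most 22. This gives the upper bound.

For the lower bound, take $U$ uniform on $(0,1)$ and set $S_n=s$ when $u_{s+2}<U\le u_s$, with $u_{n+2}=0$. If $U>e^{-n/8}$, then $s<n/2$, so
$$\frac{\mathbb P(S_n=s+2)}{\mathbb P(S_n=s)}=\frac{n-s}{n+s+2}\ge\frac15 .$$
Hence $U\le\mathsf p\le6u_{s+2}\le6U$ on this event, and
$$\mathbb EF_*(S_n)\ge\frac16\int_{e^{-n/8}}^1\frac{du}{u\log(e/u)}=\frac16\log(1+n/8).\qquad∎$$

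The second consequence is an integral test that replaces the calibrator condition.

**Corollary 4.4.** Let $f:(0,1]\to[0,\infty)$ be non-increasing. The following are equivalent.

1. There is $c>0$ such that, for every $n$, some liabilities rule and strategy give $1/\mathsf q\ge cf(\mathsf p)$ on every outcome.
2. $\displaystyle\sup_{0<u<1}\int_{u^2}^uf(x)\,dx<\infty$.

If the loans must be deterministic, the second condition becomes $\int_0^1f(x)\,dx<\infty$.

*Proof.* Write $m_b$ for the block masses of $s\mapsto f(u_s)$. By (2), $m_0\le f(e^{-10})$. For $b\ge1$ and $K=4^b$, the coupling above gives $\max(U,e^{-10K})\le\mathsf p\le e^{-K/2}$ on $\{S_n\in\mathcal S_b\}$. Therefore
$$m_b\le e^{-10K}f(e^{-10K})+\int_{e^{-10K}}^{e^{-K/2}}f\le2\int_{e^{-20K}}^{e^{-K/2}}f .$$
The last range is covered by six intervals of the form $[u^2,u]$. Also $\sum_bm_b\le\int_0^1f$, since $\mathsf p\ge U$. Theorems 3.1 and 4.2 now give sufficiency in the two cases.

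For necessity, let $\tau$ be the standard normal upper tail. Fix $b\ge1$. The function $f$ is continuous almost everywhere and bounded on $[e^{-10K},1]$, so the central limit theorem gives
$$m_b\longrightarrow\int_{\tau(2^{b+1})}^{\tau(2^b)}f\qquad(n\to\infty).$$
These integrals are bounded by Theorem 4.1. With deterministic loans they are summable by Theorem 4.2. Finally, $\tau(2z)\le\tau(z)^2$ for large $z$, so two consecutive ranges of integration cover $[u^2,u]$ whenever $u$ is small. ∎

In particular, if $f(u)\,u\log(e/u)\to\infty$ as $u\to0$, then the second condition fails. The rate in Corollary 3.2 therefore cannot be replaced by any $o(\mathsf p\log(e/\mathsf p))$ that holds uniformly in $n$.

## 5 Further generalization I: thresholds that see past wealth

WKR also allow thresholds $h(\alpha,W_0,L_1,\dots,W_{t-1},L_t)$, of which the leverage penalty is one. Theorem 4.1 does not extend to this whole class, because such a threshold can reconstruct the payoffs and run its own test on them.

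**Proposition 5.1.** For every $n$ there are a threshold $h$ that is valid in every borrowed game and a fair-coin strategy for which $\mathsf q=\mathsf p$.

*Proof.* Call round $t$ a *doubling* if $W_t\ge2(W_{t-1}+\beta_t)>0$. Under any null, this has conditional probability at most $1/2$. The number of doublings in $n$ rounds is thus stochastically at most $\mathrm{Bin}(n,1/2)$.

Let $k_\alpha$ be the least $k$ with $\mathbb P(\mathrm{Bin}(n,1/2)\ge k)\le\alpha$. Set $h=2(W_{t-1}+\beta_t)$ if this is positive, $t\le n$, and at least $k_\alpha-1$ earlier rounds were doublings. Otherwise set $h=\infty$. This rule is valid. If Statistician borrows one unit in each round and stakes everything on heads, the doublings are exactly the heads. ∎

On the binomial test, then, the cost of hiding past wealth from the threshold is the factor $\log(e/\mathsf p)$.

## 6 Further generalization II: other games

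In other games the advantage over nonnegative supermartingales can be larger. For p-values bounded below by $1/N$, its largest possible value is $(1+o(1))\log N$. The example below is in the spirit of Novikov (2016).

**Proposition 6.1.** Let $N\ge2$.

1. Under a simple null with $\mathcal F_0$ trivial, every $\mathcal F_n$-measurable p-value $\mathsf q\ge1/N$ admits a nonnegative martingale with $M_0=1$ and $M_n\ge1/((1+\log N)\mathsf q)$.
2. Let $T$ be uniform on $\{1,\dots,N\}$, and let round $t$ reveal only whether $T=t$. Some liabilities rule and strategy give $\mathsf q=T/N$. If a nonnegative supermartingale in this filtration has $M_0=1$ and $\max_tM_t\ge1/(c\,\mathsf q)$ on every outcome, then $c+\log c\ge\log N$.

*Proof.* For the first part, $\mathbb E(1/\mathsf q)\le\int_0^N\min(1,1/x)\,dx=1+\log N$. Take the normalized Doob martingale of $1/\mathsf q$.

For the second, let $g(\alpha,\ell)=N+\ell$ if $(1+\ell)/(N+\ell)\le\alpha$, and $g(\alpha,\ell)=\infty$ otherwise. This never rejects when $\alpha<1/N$. For other $\alpha$, let $\ell_\alpha$ attain equality. Stop $W_t+\ell_\alpha-L_t$ just before the liabilities exceed $\ell_\alpha$. This is a nonnegative supermartingale, and Ville's inequality bounds the error by $(1+\ell_\alpha)/(N+\ell_\alpha)=\alpha$.

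In each round $t<N$ with $T\ge t$, Statistician raises the debt to $L_t=N(t-1)/(N-t)$ and stakes everything on $\{T=t\}$. A win multiplies the stake by $N-t+1$ and gives $W_t=N(N-1)/(N-t)=N+L_t$. Since $(1+L_t)/(N+L_t)=t/N$, we get $\mathsf q=T/N$.

Now let $M$ be as stated. Ville's inequality forces $c\ge1$. We claim that for $1\le t<N/c$, we have $M_t\ge N/(ct)$ on $\{T=t\}$ and $M_t\le1$ on $\{T>t\}$. By induction, $M_0,\dots,M_{t-1}\le1$ on $\{T\ge t\}$. Since $M$ cannot increase after time $T$, it must reach $N/(ct)>1$ at time $t$ on $\{T=t\}$. The supermartingale inequality then gives $M_t\le1$ on $\{T>t\}$. Hence
$$1\ge\mathbb EM_T\ge\frac1c\sum_{1\le t<N/c}\frac1t\ge\frac1c\log\frac Nc.\qquad∎$$

## 7 Summary

We determined how closely one betting account can follow the one-sided binomial p-value, with a known horizon and no repayments. The guarantees are as follows.

| Rule and loans | Guarantee on every outcome |
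|---|---|
| Ville's rule, leverage penalty, or liabilities rule with deterministic loans | $\mathsf q\le c_n\,\mathsf p\log(e/\mathsf p)$, with optimal $c_n\asymp\log n$ |
| Liabilities rule with data-dependent loans | $\mathsf q\le C\,\mathsf p\log(e/\mathsf p)$, with optimal order in $\mathsf p$ |
| Threshold that also sees past wealth | $\mathsf q=\mathsf p$ |

The liabilities curve charges for the option to borrow, and the leverage penalty does not. In return, the curve gives guarantees across levels that no single nonnegative supermartingale can match.

## Appendix A: Proofs of the main theorems

### A.1 Proof of Theorem 3.1

**Step 1: The curves.** We have $g_n\ge1$ and $\partial_\ell g_n\ge2$. Writing $\kappa=\kappa_\alpha$, the right side of (1) equals
$$\frac{\alpha\kappa}{(\kappa+1)^2}+\frac{\alpha\kappa}{\kappa+1}=\alpha\,\frac{\kappa(\kappa+2)}{(\kappa+1)^2}\le\alpha .$$
The derivative of $\log((\kappa+1+\ell)^2/\kappa)$ with respect to $\log\kappa$ lies in $(-1,1)$. The derivative of $\log\kappa_\alpha$ with respect to $\log\alpha$ lies in $(0,1/4]$. Hence
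$$g_n(c\alpha,\ell)\le c^{-3/4}g_n(\alpha,\ell)\qquad(1\le c<1/\alpha).\tag{4}$$
In particular, $g_n$ decreases in $\alpha$ and is a liabilities rule.

**Step 2: A ballot estimate.**

**Lemma A.1.** Let $s\in\mathcal S$ with $s\ge2\sqrt n$, let $\mu=s/n$, and let $j\ge0$. On $\{S_t=-j\}$,
$$\mathbb P\Big(S_n=s,\ \min_{t\le i\le n}S_i\ge-j\ \Big|\ \mathcal F_t\Big)\le2\mu e^{-\mu j/2}\,\mathbb P(S_n=s).$$

*Proof.* Put $y=s+j$ and $N=n-t$. Then $N\le n-j$ and $N\equiv n-j\equiv y\pmod2$. We may assume $N\ge y$, as otherwise the left side is zero. By reflection, it equals
$$\pi(N)=\mathbb P(S_N=y)-\mathbb P(S_N=y+2)=\frac{2(y+1)}{N+y+2}\,\mathbb P(S_N=y).$$
For $y\le N\le n-2$ of this parity,
$$\frac{\pi(N+2)}{\pi(N)}=\frac{(N+1)(N+2)}{(N+3)^2-(y+1)^2}\ge1,$$
because $(y+1)^2\ge4n\ge3N+7$. Thus $\pi(N)\le\pi(n-j)$.

With $k=(n+s)/2$,
$$\frac{\mathbb P(S_{n-j}=s+j)}{\mathbb P(S_n=s)}=2^j\prod_{i=0}^{j-1}\frac{n-k-i}{n-i}\le(1-\mu)^j\le e^{-\mu j}.$$
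Moreover, $s^2\ge4n$ gives
$$\frac{2(s+j+1)}{n+s+2}\le2\mu+\frac{2j}n\le2\mu\Big(1+\frac{\mu j}4\Big).$$
Multiplying the last two bounds proves the lemma. ∎

**Step 3: Regularizing the target.** For $s\in\mathcal S$, put $z=\max(s/\sqrt n,2)$. The range $s\le S_n<4z\sqrt n$ meets at most three blocks. Its probability is at least $\frac14e^{-2z^2}-e^{-8z^2}\ge\frac18e^{-2z^2}$. Since $F$ is non-decreasing,
$$F(s)\le24e^{2z^2}.$$
In particular, $F\le24e^8$ on $\mathcal S_0$.

For $s\ge2\sqrt n$, define $\widetilde F(s)=F(s)+e^{z^2/4}>1$. We have $e^{z^2/4}\le u_s^{-1/2}$ and $\mathbb E\,\mathsf p^{-1/2}\le2$, so $m_b(\widetilde F)\le3$ for $b\ge1$. Also $z^2/4\le\log(e\widetilde F(s))\le4z^2$. With $\mu=s/n$, this means
$$(2\mu)^{-1/2}\le\kappa_{1/\widetilde F(s)}\le(2/\mu)^{1/2}.$$
It follows that, for $\ell_j=\sqrt{j+1}-1$,
$$g_n(1/\widetilde F(s),\ell_j)\le2\sqrt2\,\widetilde F(s)\,\mu^{-1/2}\big(1+\mu(j+1)\big).\tag{5}$$

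**Step 4: The strategy.** Let $\sigma_j$ be the first time that $S$ equals $-j$, and let $J=-\min_{0\le t\le n}S_t$. Put $\delta_j=\sqrt{j+1}-\sqrt j$. Define the payoff
$$Y_j=\begin{cases}g_n(1/\widetilde F(S_n),\ell_j)&\text{if }J=j\text{ and }S_n\ge2\sqrt n,\\0&\text{otherwise,}\end{cases}$$
and, on $\{\sigma_j<n\}$, its price $\Pi_j=\mathbb E(Y_j\mid\mathcal F_{\sigma_j})$.

At time $\sigma_j<n$, Statistician invests $\delta_j$ in $Y_j$. For $j=0$ this is the initial unit of wealth. For $j\ge1$ it is the loan $\beta_{\sigma_j+1}$. Thus
$$W_t=\delta_j\,\mathbb E(Y_j\mid\mathcal F_t)/\Pi_j\qquad\text{for }\sigma_j<t\le\min(\sigma_{j+1},n).$$
The successive ratios of this nonnegative martingale, with $0/0:=1$, are fair bets. The wealth is zero at time $\sigma_{j+1}$, so loans are taken only in bankruptcy.

If $\Pi_j=0$, Statistician stops. In that case even an unbroken run of heads cannot give $S_n\ge2\sqrt n$. Therefore, on $\{S_n\ge2\sqrt n\}$,
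$$L_n=\ell_J,\qquad W_n=\frac{\delta_J}{\Pi_J}\,g_n(1/\widetilde F(S_n),L_n).\tag{6}$$

**Step 5: Bounding the prices.** Let $\psi(x)=\sqrt x\,(1+x)e^{-x/2}$. Lemma A.1 and (5), together with $4\sqrt{2e}<10$, give
$$\Pi_j\le\frac{10}{\sqrt{j+1}}\sum_{b\ge1}\sum_{s\in\mathcal S_b}\widetilde F(s)\,\mathbb P(S_n=s)\,\psi\Big(\frac{s(j+1)}n\Big).$$
On $\mathcal S_b$, the argument of $\psi$ lies in $[2^bx_0,2^{b+1}x_0)$, where $x_0=(j+1)/\sqrt n$. The function $\psi(x)$ is at most a constant times $\min(\sqrt x,1/x)$. Its suprema over these intervals therefore have a sum that is bounded uniformly in $x_0$.

Since $m_b(\widetilde F)\le3$ and $\delta_j\ge1/(2\sqrt{j+1})$, we obtain $\Pi_j\le C_0\delta_j$ for an absolute constant $C_0\ge1$.

Take $C=\max(C_0^{4/3},24e^8)$. If $S_n\ge2\sqrt n$ and $\widetilde F(S_n)>C$, then (4) and (6) give $W_n\ge g_n(C/\widetilde F(S_n),L_n)$. Hence $1/\mathsf q\ge F(S_n)/C$. In all other cases, $F(S_n)/C\le1\le1/\mathsf q$. ∎

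### A.2 Two lemmas for the lower bounds

A *plan* is a predictable sequence $a_1,\dots,a_n\ge0$ with $\sum_ia_i\le1$ on every outcome. Given the bets, its value is
$$\Phi_t^a=\sum_{i\le t}a_iB_i\cdots B_t .$$
This is a mixture over starting times, as in Shiryaev (1963). For $0\le k<n$ and $x>0$,
$$\mathbb P\Big(\max_{k<t\le n}\sum_{k<i\le t}a_iB_i\cdots B_t\ge x\ \Big|\ \mathcal F_k\Big)\le\frac1x .\tag{7}$$
Indeed, adding $1-\sum_{k<i\le t}a_i$ to the sum produces a nonnegative supermartingale that starts at 1.

Write $v_1=1+\beta_1$ and $v_i=\beta_i$ for $i\ge2$, so that $W_t=\sum_{i\le t}v_iB_i\cdots B_t$. The first lemma replaces each level of a rule by a plan. Its proof adapts the "floor-hugging" game of Koolen, Pérez-Ortiz and Lardy (2025).

**Lemma A.2.** Fix a liabilities rule, a strategy and $\alpha\le1/2$. Write $\Gamma_t=g(\alpha;L_1,\dots,L_t)$. There is a plan $a$ such that
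$$v_i/\Gamma_t\le2\alpha a_i\qquad(1\le i\le t\le n).$$
In particular, $\Gamma_t\ge(1+L_t)/(2\alpha)$, and $W_t\ge\Gamma_t$ implies $\Phi^a_t\ge1/(2\alpha)$.

*Proof.* Let $\gamma_i$ be the infimum of $g(\alpha;\cdot)$ over all finite non-decreasing extensions of $(L_1,\dots,L_i)$, including this sequence itself. Then $\gamma_i$ is predictable and non-decreasing in $i$, and $\gamma_i\le\Gamma_t$ for $t\ge i$. It suffices to prove $\sum_iv_i/\gamma_i\le2\alpha$ and to set $a_i=v_i/(2\alpha\gamma_i)$.

Fix an outcome, so that $L_i$, $v_i$ and $\gamma_i$ are numbers. For $\varepsilon>0$, put $\pi_i=\min(1,v_i/(\gamma_i+\varepsilon))$. Consider an auxiliary game in which the bettor follows these liabilities until the first win. In round $i$, the bettor stakes everything on a payoff equal to $1/\pi_i$ with probability $\pi_i$, and zero otherwise. When $\pi_i=0$, the payoff is zero.

A win in round $i$ leaves wealth at least $\gamma_i+\varepsilon$. The bettor then holds cash and follows an extension whose threshold is below $\gamma_i+\varepsilon$, which forces a rejection. Validity of the rule in this game gives $1-\prod_i(1-\pi_i)\le\alpha$. So every $\pi_i<1$, and
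$$\sum_i\frac{v_i}{\gamma_i+\varepsilon}=\sum_i\pi_i\le-\log(1-\alpha)\le2\alpha .$$
Let $\varepsilon\downarrow0$. Since $v_1\ge1$, this also shows that all $\gamma_i$ are positive. ∎

The second lemma says that conditioning on $S_n\ge s$ has little effect on a short stretch of tosses.

**Lemma A.3.** Let $0\le k<k+m\le n$. If $A\in\mathcal F_{k+m}$ satisfies $\mathbb P(A\mid\mathcal F_k)\le\delta\le1$, then $\mathbb Q_s(A)\le\sqrt\delta\,u_s^{-m/n}$.

*Proof.* Order the $2^m$ sign patterns on $I=\{k+1,\dots,k+m\}$ by decreasing sum. Let $A^*$ be the event that $X_I$ is among the first $\lfloor\delta2^m\rfloor$ patterns. Given $\mathcal F_k$, the event $A$ contains at most that many patterns, and $\mathbb P(S_n\ge s\mid\mathcal F_{k+m})$ is non-decreasing in the sum of the pattern. With $\chi=\mathbf 1\{S_n\ge s\}$, it follows that
$$\mathbb E(\chi\mathbf 1_A)\le\mathbb E(\chi\mathbf 1_{A^*})\le\sqrt\delta\,\|\mathbb E(\chi\mid X_I)\|_2 .$$

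Write $\widehat\chi(D)=\mathbb E(\chi\prod_{i\in D}X_i)$. Bonami's (1970) hypercontractive inequality states that $\sum_Dr^{|D|}\widehat\chi(D)^2\le\|\chi\|_{1+r}^2$ for $0\le r\le1$; see O'Donnell (2014, Chapter 9). By symmetry, $\widehat\chi(D)$ depends only on $|D|$. Taking $r=m/n$,
$$\|\mathbb E(\chi\mid X_I)\|_2^2=\sum_D\frac{\binom m{|D|}}{\binom n{|D|}}\,\widehat\chi(D)^2\le\sum_Dr^{|D|}\widehat\chi(D)^2\le u_s^{2/(1+r)}\le u_s^{2-2r}.$$
Substitute this above and divide by $u_s$. ∎

We also need Hoeffding's (1963, Theorem 4) comparison: the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. Applied conditionally on $S_n$, together with Hoeffding's lemma, it gives
$$\mathbb E_{\mathbb Q_s}\exp\Big(-\lambda\sum_{i\in O}X_i\Big)\le\exp\Big(|O|\Big(\frac{\lambda^2}2-\frac{\lambda s}n\Big)\Big)\tag{8}$$
for every $O\subseteq\{1,\dots,n\}$ and $\lambda\ge0$.

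### A.3 Proof of Theorem 4.1

The core of the argument is that all plans for the same bets are dominated, on one block, by a single random variable of bounded mean.

**Lemma A.4.** Fix the bets, $\eta\in(0,1]$, $b\ge1$ and any function $G:\mathcal S_b\to[0,\infty)$. Suppose that each $s\in\mathcal S_b$ has a plan $a$, which may depend on $s$, with $\mathbb Q_s(\max_t\Phi^a_t\ge G(s))\ge\eta$. Then
$$\sum_{s\in\mathcal S_b}G(s)\,\mathbb P(S_n=s)\le C'_\eta,$$
where $C'_\eta$ depends only on $\eta$.

*Proof.* **Step 1: A common variable.** We may assume that the block is nonempty, so that $K=4^b\le n$. Put $\mu=\sqrt{K/n}$. Cut time into $K$ windows $I_j=\{t_{j-1}+1,\dots,t_j\}$, where $t_j=\lfloor jn/K\rfloor$. Each has length between $n/(2K)$ and $2n/K$.

For $1\le i<j\le K$, let $M_{ij}$ be the product of the payoffs $B_r$ in the windows strictly between $I_i$ and $I_j$. Let $O_{ij}$ be the union of the other $d_{ij}=i+K-j+1$ windows. Define
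$$H_{ij}=\prod_{r\in O_{ij}}e^{\mu X_r/2-\mu^2/8},\qquad H=\prod_{r=1}^ne^{\mu X_r/2-\mu^2/8}.$$
For a constant $A\ge1$, to be chosen depending only on $\eta$, put
$$Z=A^2H+A^3\sum_{i<j}e^{-d_{ij}/32}M_{ij}H_{ij}.$$
Each of $H$ and $M_{ij}H_{ij}$ is a product of $n$ adapted nonnegative factors with conditional means at most 1. At most $d$ pairs have $d_{ij}=d$. Hence
$$\mathbb EZ\le A^2+A^3\sum_{d\ge2}de^{-d/32}.\tag{9}$$
The variable $Z$ depends on neither $s$ nor the plan.

**Step 2: It dominates every plan.** Fix $s\in\mathcal S_b$ and a plan $a$. Put
$$U_j=\max_{t\in I_j}\sum_{t_{j-1}<r\le t}a_rB_r\cdots B_t,\qquad V_j=\max_{t\in I_j}B_{t_{j-1}+1}\cdots B_t .$$
Grouping the terms of $\Phi_t^a$ by window gives
$$\Phi^a_t\le U_j+\sum_{i<j}U_iM_{ij}V_j\qquad(t\in I_j).\tag{10}$$

By (7), each of $U_j$ and $V_j$ exceeds $x\ge1$ with probability at most $1/x$, conditionally on $\mathcal F_{t_{j-1}}$. By (2), $u_s^{-|I_j|/n}\le e^{20}$. Lemma A.3 thus gives
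$$\mathbb Q_s(U_j>x)\le e^{20}x^{-1/2},\qquad\mathbb Q_s(V_j>x)\le e^{20}x^{-1/2}.$$
Since $s/n\ge\mu$, inequality (8) with $\lambda=\mu/2$ gives
$$\mathbb E_{\mathbb Q_s}(1/H_{ij})\le e^{-\mu^2|O_{ij}|/4}\le e^{-d_{ij}/8},\qquad\mathbb E_{\mathbb Q_s}(1/H)\le e^{-K/4}.$$

Consider the event that, for all indices,
$$U_j\le Ae^{j/32},\quad V_j\le Ae^{(K-j+1)/32},\quad AH_{ij}\ge e^{d_{ij}/16},\quad AH\ge e^{K/16}.$$
By Markov's inequality and a union bound, its complement has $\mathbb Q_s$-probability at most
$$\frac{2e^{20}}{\sqrt A}\sum_{j\ge1}e^{-j/64}+\frac1A\Big(1+\sum_{d\ge2}de^{-d/16}\Big).$$
Choose $A$ so that this is at most $\eta/2$. On the event, $U_j\le A^2H$ and
$$U_iV_j\le A^2e^{d_{ij}/32}\le A^3e^{-d_{ij}/32}H_{ij}.$$
So (10) gives $\max_t\Phi_t^a\le Z$ there. By the hypothesis,
$$\mathbb P(Z\ge G(s))\ge\frac\eta2\,u_s\qquad(s\in\mathcal S_b).$$

**Step 3: Integration.** For $x>0$, let $s$ be the least point of $\mathcal S_b$ with $G(s)\ge x$, if there is one. Then
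$$\mathbb P(S_n\in\mathcal S_b,\ G(S_n)\ge x)\le u_s\le\frac2\eta\,\mathbb P(Z\ge x).$$
If there is no such point, the left side is zero. Integrate over $x$ and use (9). ∎

*Proof of Theorem 4.1.* Since $\mathsf q$ is a p-value, $\eta$-achievement implies
$$F(s)\le\frac1{\eta u_s}\qquad(s\in\mathcal S).\tag{11}$$
By (2), $m_0(F)\le11/\eta$.

Let $b\ge1$, and let $s\in\mathcal S_b$ have $F(s)>4$. On $\{1/\mathsf q\ge F(s)\}$, the rule rejects at level $\alpha=2/F(s)$ by time $n$. Lemma A.2 supplies a plan with $\max_t\Phi^a_t\ge F(s)/4$ on this event. Apply Lemma A.4 to $G=\frac14F\,\mathbf 1\{F>4\}$ to get $m_b(F)\le4+4C'_\eta$. ∎

### A.4 Proof of Theorem 4.2

For the converse statement, use the wealth $W_t=\mathbb E(F(S_n)\mid\mathcal F_t)+1-\mathbb EF(S_n)$. For the lower bound, we show that by half time the capital must already be divided among the blocks.

Let $k=\lfloor n/2\rfloor$ and $R=W_k/(1+L_k)$. Because $L_k$ is deterministic, $\mathbb ER\le1$. This is the only use of the assumption on the loans.

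Choose $b_0\ge1$, depending only on $\eta$, such that $13e^{-4^{b_0}/288}\le\eta/2$. By (2) and (11), the blocks with $b<b_0$ have total mass bounded in terms of $\eta$. Fix a nonempty block with $b\ge b_0$, and put $K=4^b$ and $r=\sqrt{Kn}$. Here $n\ge4$, so each half contains at least $n/3$ tosses.

**Step 1: Typical halves.** Define
$$D_b=\{r/4\le S_k\le5r\},\qquad D'_b=\{S_n-S_k\ge r/4\}.$$
By Hoeffding's inequality, each has $\mathbb P$-probability at most $e^{-K/32}$.

Let $s\in\mathcal S_b$. By (8) and the Chernoff bound, the sum over either half is below $r/4$ with $\mathbb Q_s$-probability at most $e^{-(r/12)^2/(2n)}=e^{-K/288}$. Also $\mathbb Q_s(S_k>5r)\le e^{-25K/2}/u_s\le e^{-2K}$. Thus
$$\mathbb Q_s(D_b\cap D'_b)\ge1-3e^{-K/288}.\tag{12}$$

**Step 2: Early rejections and late loans are negligible.** Call $s\in\mathcal S_b$ *heavy* if $F(s)u_s>e^{-K/64}$. By (2), the other points contribute at most $11Ke^{-K/64}$ to $m_b(F)$.

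For a heavy $s$, put $\alpha=2/F(s)$. Then $\alpha\le2u_se^{K/64}\le1/2$, since $u_s\le e^{-K/2}$. Take $\Gamma_t$ and the plan $a$ from Lemma A.2. Let $E_1$ be the event of rejection at level $\alpha$ by time $k$, and let
$$E_2=\Big\{\max_{k<t\le n}\sum_{k<i\le t}a_iB_i\cdots B_t\ge\frac1{4\alpha}\Big\}.$$
The event $E_1$ has probability at most $\alpha$ and is independent of $D'_b$. By (7), $\mathbb P(E_2\mid\mathcal F_k)\le4\alpha$, and $D_b\in\mathcal F_k$. Hence
$$\mathbb Q_s(E_1\cap D'_b)+\mathbb Q_s(E_2\cap D_b)\le\frac{5\alpha e^{-K/32}}{u_s}\le10e^{-K/64}.\tag{13}$$

Suppose that the rule rejects at level $\alpha$ at time $t\le n$, and that neither $E_1$ nor $E_2$ occurs. Then $t>k$ and
$$\Gamma_t\le W_t=W_kB_{k+1}\cdots B_t+\sum_{k<i\le t}v_iB_i\cdots B_t .$$
By Lemma A.2, the last sum is less than $\Gamma_t/2$, and $\Gamma_t\ge(1+L_k)/(2\alpha)$. It follows that $RB_{k+1}\cdots B_t\ge1/(4\alpha)=F(s)/8$.

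Rejection at level $\alpha$ has $\mathbb Q_s$-probability at least $\eta$. Combining this with (12), (13) and the choice of $b_0$ gives
$$\mathbb Q_s\Big(R\,\mathbf 1_{D_b}\max_{k<t\le n}B_{k+1}\cdots B_t\ge\frac{F(s)}8\Big)\ge\frac\eta2\tag{14}$$
for every heavy $s$.

**Step 3: Summing over blocks.** Let $w_b=\mathbb E(R\mathbf 1_{D_b})$. If $w_b=0$, then (14) shows that there are no heavy points. Otherwise, replace the first $k$ bets by the successive ratios of the martingale $\mathbb E(R\mathbf 1_{D_b}\mid\mathcal F_t)/w_b$, and keep the later bets.

By (14), Lemma A.4 applies to these new bets with parameter $\eta/2$ and the plan $(1,0,\dots,0)$. We take $G=F/(8w_b)$ on heavy points and $G=0$ elsewhere. In both cases,
$$m_b(F)\le8C'_{\eta/2}\,w_b+11\cdot4^be^{-4^b/64}.$$
Each outcome belongs to at most five of the events $D_b$, so $\sum_bw_b\le5\,\mathbb ER\le5$. Summing over $b\ge b_0$ completes the proof. ∎
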